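\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\begin{document}

\title{Exact Excitation Conditions for Sparse Identification of Stochastic Systems by Convex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thresholded least squares finds the zero elements of the parameter of a stochastic regression model in finite time under the Lai--Wei condition $\log R_n/\lambda_n\to0$. Here $R_n$ is the regressor energy and $\lambda_n$ is the smallest eigenvalue of the information matrix. Wang and Zhu, who proved this, argue that using a penalty instead makes stronger excitation necessary. This paper determines how much stronger. For convex penalties that are homogeneous of degree $p\ge1$, and otherwise depend arbitrarily on the regressors, the exact worst-case condition is
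\[
(R_n/\lambda_n)^{|p-2|}\,\log R_n/\lambda_n\to0 .
\]
Firstly, we construct a norm whose $p$th power gives set and parameter convergence under this condition, with no irrepresentable condition. Secondly, we prove that the condition cannot be weakened, even in its logarithmic factor. Thus every norm penalty needs $\lambda_n\gg\sqrt{R_n\log R_n}$, and two is the only degree at which a penalty costs no excitation. Thirdly, we show that the exact condition for the adaptive LASSO of Zhao, Yin and Bai is that of the best norm. Finally, the results are applied to Hammerstein systems with a decaying input.
\end{abstract}

\section{Introduction}
Sparse identification asks which elements of an unknown parameter vector are exactly zero. In a feedback system the regressors depend on past noise, and some directions may be excited far less than others. Methods are therefore compared by how fast the smallest eigenvalue $\lambda_n$ of the information matrix must grow relative to the regressor energy $R_n$. The benchmark is the condition $\log R_n=o(\lambda_n)$, under which Lai and Wei \cite{lw} proved the strong consistency of least squares (LS).

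Most sparse methods add a penalty to the LS criterion. The LASSO \cite{tib} needs an irrepresentable condition to select the right model \cite{zy}, and conditions of the same kind are known for many other norms \cite{jab,lst}. Grave et al.\ \cite{gob} let the norm depend on the regressors in order to handle correlation. The irrepresentable condition can be avoided by weights taken from a pilot estimate \cite{zou}, or by nonconvex penalties \cite{loh}. For stochastic regressors, P\"otscher \cite{pot} studied information criteria and Guo et al.\ \cite{gwzz} studied nonconvex $L_\gamma$ penalties. Zhao et al.\ \cite{zyb} proved that an adaptive LASSO finds the zero elements in finite time if $R_n^2\log R_n=o(\lambda_n^3)$, and Gan and Liu \cite{gl} extended this to sensor networks.

Wang and Zhu \cite{wz} dropped the penalty. They threshold the LS estimate and need only the Lai--Wei condition. They explain the gain by arguing that a penalty biases the estimate and therefore calls for more excitation \cite[Sec.~II-B]{wz}. However, their comparison is between sufficient conditions for particular algorithms. It leaves open whether the gap is real, and whether a better penalty would close it. We therefore ask: \emph{how much excitation does the best possible convex penalty need?}

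The answer depends on how fast the penalty grows. The contributions are the following.
\begin{enumerate}
\item We construct a norm from the information matrix. For each $p\ge1$, its $p$th power gives set and parameter convergence whenever $(R_n/\lambda_n)^{|p-2|}\log R_n/\lambda_n\to0$. For $p=2$ this is the Lai--Wei condition, so bias by itself costs no excitation.
\item We prove a matching lower bound for all convex penalties of degree at most $p<2$, and for all those of degree at least $p>2$. The penalty may be nonseparable and may depend on the whole regressor history. To our knowledge, no earlier excitation lower bound covers even the class of all norms.
\item We show that $R_n\log R_n=o(\lambda_n^2)$ is the exact condition for the algorithm of \cite{zyb}. This lowers the exponent of $R_n$ required of $\lambda_n$ from $2/3$ to $1/2$, and proves that the remaining gap to \cite{wz} is real.
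\item For polynomial Hammerstein systems, we find the exact input decay rate at which that algorithm stops working.
\end{enumerate}

Section \ref{s2} states the problem and the algorithm. Section \ref{s3} proves sufficiency and necessity and compares the conditions. Section \ref{s4} treats Hammerstein systems, and Section \ref{s5} concludes.

\section{Problem Formulation}\label{s2}
\subsection{Some preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $x(l)$ for the $l$th element of $x$, and $e_l$ for the $l$th coordinate vector. For $b\in\R^r$, let $E_b$ be the span of $\{e_l:b(l)\ne0\}$. The relation $a_n\asymp b_n$ means $a_n=O(b_n)$ and $b_n=O(a_n)$. Implied constants may depend on the sample path.

The model is
\begin{equation}\label{model}
y_{k+1}=\varphi_k^T\theta+w_{k+1},\qquad k\ge1,
\end{equation}
with an unknown $\theta\in\R^r\setminus\{0\}$. Put
\[
V_n=\sum_{k=1}^n\varphi_k\varphi_k^T,\qquad \lambda_n=\lambda_{\min}(V_n),\qquad R_n=1+\operatorname{tr}V_n .
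\]
All systems below have $\lambda_n\to\infty$, and we consider only those $n$ for which $V_n>0$. Let $\ip{x}{x'}=x^TV_nx'$, with norm $\|\cdot\|_n$ and distance $d_n$. Orthogonality always refers to this inner product. The LS estimate is $\theta_{n+1}=V_n^{-1}\sum_{k\le n}\varphi_ky_{k+1}$.

\subsection{Convex penalties and excitation classes}
A \emph{penalty} is a convex function $\Pi:\R^r\to[0,\infty)$ with $\Pi(0)=0$. It has \emph{degree at most $p$} if
\[
\Pi(tx)\le t^p\,\Pi(x)\qquad\text{for all }t\ge1,\ x\in\R^r,
\]
\emph{degree at least $p$} if the reverse inequality holds, and \emph{degree $p$} if both hold. Every norm has degree one. A sum of powers of norms with exponents in $[1,p]$ has degree at most $p$.

Given penalties $\Pi_n$, the penalized estimate is
\begin{equation}\label{est}
\beta_{n+1}=\arg\min_\beta\Big\{\sum_{k=1}^n(y_{k+1}-\varphi_k^T\beta)^2+2\Pi_n(\beta)\Big\}.
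\end{equation}
The sum of squares equals $\|\beta-\theta_{n+1}\|_n^2$ plus a constant. Hence the minimizer is unique, and $\beta=\beta_{n+1}$ if and only if
\begin{equation}\label{sg}
\Pi_n(x)\ge\Pi_n(\beta)+\ip{\theta_{n+1}-\beta}{x-\beta}\qquad\text{for all }x .
\end{equation}
Taking $x=0$ gives
\begin{equation}\label{sg0}
0\le\Pi_n(\beta)\le\ip{\theta_{n+1}-\beta}{\beta},\qquad \|\beta\|_n\le\|\theta_{n+1}\|_n .
\end{equation}
We call the estimate \emph{consistent} if it has the two properties established in \cite{wz}: almost surely $\beta_{n+1}\to\theta$ (parameter convergence), and almost surely $\beta_{n+1}$ has the same zero elements as $\theta$ for all large $n$ (set convergence).

A \emph{penalty rule} assigns a penalty $\Pi_n$, including its weight, to each regressor history $(\varphi_1,\dots,\varphi_n)$. It has degree $p$ (at most $p$, at least $p$) if all its penalties do.

A \emph{profile} is a nondecreasing function $f:[1,\infty)\to(0,\infty)$ with $\log X=o(f(X))$ and $f(X)=O(X^{1-\delta})$ for some $\delta>0$. Profiles thus describe non-persistent excitation above the Lai--Wei level. Let $\mathcal S(f)$ be the class of systems \eqref{model}, of any dimension, that satisfy Assumption \ref{a1} below and for which, almost surely,
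\[
R_n\to\infty\qquad\text{and}\qquad\lambda_n\ge f(R_n)\ \text{ for all large }n .
\]
Thresholded LS is consistent on $\mathcal S(f)$ for every profile \cite{wz}. Our problem is to find the profiles for which some penalty rule of degree $p$ is consistent on all of $\mathcal S(f)$.

\begin{remark}
A penalty with free access to the outputs could copy the zero set found by thresholding, which would make the question empty. This is why a rule sees only the regressors. The adaptive LASSO does use the outputs and is treated separately in Section \ref{cmp}. We exclude $\theta=0$ because a penalty of degree $p>1$ has zero gradient at the origin, so that $\beta_{n+1}=0$ only if $\theta_{n+1}=0$.
\end{remark}

\subsection{Sparse identification algorithm}
Algorithm \ref{alg} is a penalty rule of degree $p$. It starts from $\|\cdot\|_n$, whose powers shrink the LS estimate without changing its direction, and adds a slight crease along each coordinate subspace. The resulting norm agrees with a quadratic norm on a prescribed set of vectors, a feature it shares with the $k$-support norm of \cite{afs}.

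\begin{algorithm}[!ht]
\caption{Sparse identification with a penalty of degree $p\ge1$}\label{alg}
\textbf{Step 0:} Compute
\[
\Delta_n(p)=\Big(\frac{R_n}{\lambda_n}\Big)^{|p-2|}\frac{\log R_n}{\lambda_n},\qquad
\tau_n=\min\{1,\Delta_n(p)^{1/8}\},\qquad
\gamma_n=\tau_n\min\{\lambda_n^{1-p/2},R_n^{1-p/2}\}.
\]
\textbf{Step 1:} Let $\mathcal B_n$ be the set of $b\ne0$ whose nonzero elements all satisfy $|b(l)|\ge\tau_n\|b\|$. Define
\begin{equation}\label{norm}
N_n(x)=\max\Big\{\|x\|_n,\ \sup_{b\in\mathcal B_n}\frac{\ip{b}{x}+\frac12\tau_n\sqrt{\lambda_n}\,\|b\|\,d_n(x,E_b)}{\|b\|_n}\Big\}.
\end{equation}
\textbf{Step 2:} Obtain $\beta_{n+1}$ from \eqref{est} with $\Pi_n=(\gamma_n/p)N_n^p$.
\end{algorithm}

\section{Theoretical Properties of Convex Penalties}\label{s3}
We use the noise assumption of \cite{lw,zyb,wz}.

\begin{assumption}\label{a1}
The sequence $\{w_k,\mathcal F_k\}$ is a martingale difference sequence with $\sup_k\mathbb E[|w_{k+1}|^s\mid\mathcal F_k]<\infty$ a.s.\ for some $s>2$, and $\varphi_k$ is $\mathcal F_k$-measurable.
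\end{assumption}

\begin{lemma}[{\cite[Lemma 1]{lw}}]\label{llw}
If Assumption \ref{a1} holds and $\lambda_n\to\infty$ a.s., then $\|\theta_{n+1}-\theta\|_n^2=O(\log R_n)$ a.s.
\end{lemma}

\subsection{Set and parameter convergence}
\begin{lemma}\label{lnorm}
The function $N_n$ is a norm with $\|x\|_n\le N_n(x)\le(1+\tau_n/2)\|x\|_n$, and $N_n(x)=\|x\|_n$ for $x\in\mathcal B_n$. Moreover, let $b\in\mathcal B_n$, and let $\nu$ be orthogonal to $E_b$ with $\|\nu\|_n\le\frac12\tau_n\sqrt{\lambda_n}\|b\|$. Then
\begin{equation}\label{sub}
N_n(x)-N_n(tb)\ge\frac{\ip{b+\nu}{x-tb}}{\|b\|_n}\qquad\text{for all }x\text{ and all }t>0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Each quotient in \eqref{norm} is convex and positively homogeneous in $x$. It is at most $(1+\tau_n/2)\|x\|_n$, because $\sqrt{\lambda_n}\|b\|\le\|b\|_n$. Since also $\mathcal B_n=-\mathcal B_n$, the function $N_n$ is a norm with the stated bounds.

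Let $x,b\in\mathcal B_n$. If $x\in E_b$, the quotient is at most $\|x\|_n$ by the Cauchy--Schwarz inequality. Otherwise some $l$ has $b(l)=0$ and $|x(l)|\ge\tau_n\|x\|$. The sine of the Euclidean angle between $x$ and $b$ is then at least $\tau_n$, so the Euclidean distance from $b$ to the line $\R x$ is at least $\tau_n\|b\|$. Let $\phi$ be the angle between $x$ and $b$ for $\ip{\cdot}{\cdot}$. Then
\[
\tau_n\sqrt{\lambda_n}\|b\|\le d_n(b,\R x)=\|b\|_n\sin\phi,\qquad
d_n(x,E_b)\le d_n(x,\R b)=\|x\|_n\sin\phi .
\]
The quotient is therefore at most $\|x\|_n(\cos\phi+\frac12\sin^2\phi)\le\|x\|_n$. Hence $N_n(x)=\|x\|_n$.

Finally, $\ip{\nu}{x}\le\|\nu\|_nd_n(x,E_b)$, so $N_n(x)\ge\ip{b+\nu}{x}/\|b\|_n$ for all $x$. Equality holds at $x=tb\in\mathcal B_n$, which gives \eqref{sub}.
\end{IEEEproof}

Let $\theta^o_{n+1}$ be the oracle estimate, that is, LS restricted to $E_\theta$.

\begin{theorem}[Sufficiency]\label{t1}
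Let $p\ge1$ and let Assumption \ref{a1} hold. Suppose that $\lambda_n\to\infty$ and $\Delta_n(p)\to0$ a.s. Then, almost surely, Algorithm \ref{alg} gives
\[
\beta_{n+1}=t_n\theta^o_{n+1}\quad\text{for all large }n,\qquad 0<1-t_n=O(\tau_n),
\]
and it is consistent.
\end{theorem}
\begin{IEEEproof}
Fix a path on which the hypotheses and Lemma \ref{llw} hold. Write $b=\theta^o_{n+1}$ and $\nu=\theta_{n+1}-b$. Since $b$ is the orthogonal projection of $\theta_{n+1}$ on $E_\theta$,
\[
\|b-\theta\|_n^2+\|\nu\|_n^2=O(\log R_n).
\]
As $\log R_n/\lambda_n\le\Delta_n(p)\to0$, we have $b\to\theta$. Since $\tau_n\to0$, it follows that $E_b=E_\theta$ and $b\in\mathcal B_n$ for large $n$.

Put $\varepsilon_n=\gamma_n\|b\|_n^{p-2}$. We have $\lambda_n\|b\|^2\le\|b\|_n^2\le R_n\|b\|^2$. Both for $p\le2$ and for $p\ge2$, this gives
\[
\tau_n(\lambda_n/R_n)^{|p-2|/2}\|b\|^{p-2}\le\varepsilon_n\le\tau_n\|b\|^{p-2}.
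\]
In particular $\varepsilon_n\to0$. For large $n$, let $t_n\in[1-\varepsilon_n,1)$ solve $1-t_n=\varepsilon_nt_n^{p-1}$. Then $1-t_n\asymp\varepsilon_n$ and
\[
\frac{\|\nu\|_n}{(1-t_n)\tau_n\sqrt{\lambda_n}}=O\Big(\frac{\Delta_n(p)^{1/2}}{\tau_n^2}\Big)\to0 .
\]
So \eqref{sub} applies with $\nu/(1-t_n)$ in place of $\nu$.

Let $\beta=t_nb$. Then $\gamma_nN_n(\beta)^{p-1}=(1-t_n)\|b\|_n$. By the convexity of $u\mapsto u^p$ and by \eqref{sub},
\[
\Pi_n(x)-\Pi_n(\beta)\ge\gamma_nN_n(\beta)^{p-1}\big(N_n(x)-N_n(\beta)\big)\ge\ip{(1-t_n)b+\nu}{x-\beta}.
\]
Since $(1-t_n)b+\nu=\theta_{n+1}-\beta$, this is \eqref{sg}. Hence $\beta_{n+1}=t_nb$.
\end{IEEEproof}

\begin{remark}
The bias is a scalar factor. It can be removed by rescaling, as is done for the elastic net \cite{zh}: for large $n$, LS restricted to the line $\R\beta_{n+1}$ returns $\theta^o_{n+1}$ exactly.
\end{remark}

\subsection{Necessity of the excitation condition}
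In terms of a profile, the condition of Theorem \ref{t1} reads
\begin{equation}\label{cond}
\lim_{X\to\infty}\Big(\frac{X}{f(X)}\Big)^{|p-2|}\frac{\log X}{f(X)}=0 .
\end{equation}
Every profile satisfies it when $p=2$.

\begin{theorem}[Necessity]\label{t2}
Let $p\ge1$, and let the profile $f$ violate \eqref{cond}. If $p<2$, no penalty rule of degree at most $p$ is consistent on $\mathcal S(f)$. If $p>2$, no penalty rule of degree at least $p$ is consistent on $\mathcal S(f)$. Both statements remain true if $\mathcal S(f)$ is restricted to systems with $r=4$, $\|\varphi_k\|\le1$ and i.i.d.\ $\mathcal N(0,1)$ noise.
\end{theorem}

The proof uses four regressors. The first two are strong and nearly collinear, and their weak combination is correlated with the noise. The third is strong and correlated with that weak combination. The fourth is weak and correlated with the first two. The correlation with the noise is built up over logarithmically many scales. This device goes back to the counterexample in \cite{lw}; see \cite{kdl} for related lower bounds on estimation error.

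\begin{lemma}\label{lcon}
Let $f$ be a profile, let $\mathcal X\subset[1,\infty)$ be unbounded, and let $\{w_k\}$ be i.i.d.\ $\mathcal N(0,1)$ with natural filtration $\{\mathcal F_k\}$. There are numbers $X_j\in\mathcal X$ tending to infinity, $\mathcal F_k$-measurable regressors $\varphi_k\in\R^4$ with $\|\varphi_k\|\le1$, and random times $n_1<n_2<\cdots$ with the following properties. Suppressing the index $j$, put $n=n_j$ and
\begin{gather*}
\ell=\lceil f(X_j)\rceil,\qquad m=\Big\lfloor\log_4\frac{X_j}{20\ell}\Big\rfloor,\qquad K=2^m,\qquad
c=\frac{\ip{e_1}{e_2}}{\|e_2\|_n^2},\qquad \eta=V_n^{-1}\sum_{k\le n}\varphi_kw_{k+1},\\
A=\frac{e_2}{K\sqrt\ell},\qquad B=\frac{e_1-ce_2}{\sqrt\ell},\qquad C=\frac{e_3}{K\sqrt\ell},\qquad D=\frac{e_4}{\sqrt\ell}.
\end{gather*}
Then, with limits taken as $j\to\infty$:
\begin{enumerate}
\item[(a)] $X_j/80<\ell K^2\le X_j/20$, $m\asymp\log X_j$, $m=o(\ell)$ and $\sum_j1/m_j<\infty$.
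\item[(b)] On every path, $R_k\to\infty$ as $k\to\infty$, and $\lambda_k\ge f(R_k)$ for all $k\ge n_1$.
\item[(c)] On every path, $c\to c_\infty\in[\frac12,\frac32]$ and $|c-c_\infty|\,\|e_2\|_n\le4$.
\item[(d)] $\ip{A}{B}=0$. Almost surely, the Gram matrix of $(A,D,B,C)$ for $\ip{\cdot}{\cdot}$ tends to
\[
\begin{pmatrix}4/3&4/3&0&0\\4/3&7/3&0&0\\0&0&b_\infty&1\\0&0&1&1\end{pmatrix},\qquad b_\infty=c_\infty^2+\frac{10}3<6 .
\]
\item[(e)] Almost surely, $\ip{\eta}{B}=-(\mu+o(1))\sqrt m$ with $\mu=\sqrt{2/\pi}$, the inner products of $\eta$ with $A,C,D$ are $o(\sqrt m)$, and $\|\eta\|_n=O(\sqrt m)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The first three claims of (a) hold for any $X_j\to\infty$, by the definitions of $m$ and of a profile. Set $X_0=2$ and $n_0=0$. Choose the $X_j\in\mathcal X$ recursively so that $f(X)\le X/8-1$ for $X\ge X_1$ and
\[
\ell_j\ge m_j\ge\max\{64,X_{j-1}\}.
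\]
Then $m_{j+1}\ge4m_j$, which completes (a).

\emph{Construction.} Block $j$ occupies the times $n_{j-1}<k\le n_j$. It begins with $\ell$ cycles through $e_1,e_2,e_3,e_4$, and continues with $m$ stages. Let $c_0$ be the value of $c$ at the end of the previous block, with $c_0=1$ in the first block. In stage $i=1,\dots,m$, put
\[
\psi_i=\sqrt\ell\,\big(2^ic_{i-1}+m^{-1/2},\ 2^i,\ Km^{-1/2},\ 2^{i-m}\big)^T,\qquad M_i=\lceil\|\psi_i\|^2\rceil,
\]
and use $\varphi_k=\psi_i/\sqrt{M_i}$ for $M_i$ consecutive steps. Let $\xi_i$ be $M_i^{-1/2}$ times the sum of the corresponding noises $w_{k+1}$, and set
\[
\sigma_i=\operatorname{sgn}\xi_i,\qquad c_i=c_{i-1}+m^{-1/2}2^{-i}\sigma_i .
\]
The regressors are adapted and have norm at most one. Given the past at the start of its stage, $\xi_i$ is $\mathcal N(0,1)$, so the $\xi_i$ are i.i.d. At the end of the block,
\begin{equation}\label{gram}
V_n=V_{n_{j-1}}+\ell I+\sum_{i=1}^m\psi_i\psi_i^T .
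\end{equation}
Put $B_0=(e_1-c_me_2)/\sqrt\ell$ and $g_i=\sum_{k=i}^m2^{i-k}\sigma_k\in[-2,2]$. Then
\begin{equation}\label{rows}
\psi_i^TA=\psi_i^TD=2^{i-m},\qquad\psi_i^TB_0=\frac{1-g_i}{\sqrt m},\qquad\psi_i^TC=\frac1{\sqrt m}.
\end{equation}

\emph{Proof of (c).} We show by induction on $j$ that $R_{n_j}\le X_j/2$, and that $c_1,\dots,c_m$ and $c$ are within $2m_j^{-1/2}$ of $c_0$. Since $\sum_j2m_j^{-1/2}\le\frac12$, all these numbers then stay in $[\frac12,\frac32]$.

Clearly $|c_i-c_0|\le m^{-1/2}$. Hence $\|\psi_i\|^2\le\ell(5\cdot4^i+K^2/m+4^{i-m})$, and
\[
R_{n_j}\le X_{j-1}/2+4\ell+8\ell K^2\le10\ell K^2\le X_j/2 .
\]
By \eqref{gram}, \eqref{rows} and $V_{n_{j-1}}\le\ell I$, we have $\|A\|_n\ge1$ and $\|B_0\|_n^2\le2(1+c_m^2)+9\le16$. Therefore
\[
|c-c_m|=\frac{|\ip{B_0}{A}|}{K\|A\|_n^2}\le\frac4K\le m^{-1/2},
\]
which closes the induction. It follows that $c$ converges and that $|c-c_\infty|\le4m_{j+1}^{-1/2}\le4X_j^{-1/2}$. Since $\|e_2\|_n^2\le X_j$, (c) holds.

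\emph{Proof of (b).} The cycles make $R_k\to\infty$. From the end of the cycles of block $j$ to the end of that block, $\lambda_k\ge\ell_j\ge f(X_j)\ge f(R_k)$. During the cycles of a block $j\ge2$ there are two cases. If $R_k\le X_{j-1}$, then $\lambda_k\ge\ell_{j-1}\ge f(R_k)$. Otherwise the cycles have run for $R_k-R_{n_{j-1}}\ge R_k/2$ steps, so $\lambda_k\ge R_k/8-1\ge f(R_k)$.

\emph{Proof of (d) and (e).} Expanding $g_i$ gives
\begin{gather*}
\sum_ig_i=\sum_kh_k\sigma_k,\qquad
\sum_ig_i^2=\frac43m+O(1)+\sum_{i<k}h_{ik}\sigma_i\sigma_k,\\
\sum_ig_i\xi_i=\sum_i|\xi_i|+\sum_{i<k}2^{i-k}\xi_i\sigma_k,
\end{gather*}
with deterministic coefficients $|h_k|\le2$ and $|h_{ik}|\le3\cdot2^{i-k}$. Each of the families $\{\sigma_k\}$, $\{\sigma_i\sigma_k\}_{i<k}$ and $\{\xi_i\sigma_k\}_{i<k}$ is orthonormal in $L^2$. So the averages over $i$ of $g_i$, $g_i^2$, $g_i\xi_i$ and $\xi_i$ differ from $0$, $4/3$, $\mu$ and $0$ with mean square error $O(1/m)$. As $\sum_j1/m_j<\infty$, they converge to these values almost surely.

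The vectors $A,B_0,C,D$ have Euclidean norm at most $2/\sqrt\ell$, and $\operatorname{tr}V_{n_{j-1}}\le m=o(\ell)$. So the first term of \eqref{gram} contributes $o(1)$ to their inner products. The term $\ell I$ contributes $1+c_m^2$ to $\|B_0\|_n^2$, one to $\|D\|_n^2$, and $o(1)$ elsewhere. With \eqref{rows}, this gives the limit in (d) for $(A,D,B_0,C)$.

Next, $\ip{\eta}{x}=x^TW+\sum_i(\psi_i^Tx)\xi_i$, where $W$ is the sum of $\varphi_kw_{k+1}$ from time one to the end of the cycles of block $j$. By the orthogonality of martingale increments, $\mathbb E\|W\|^2\le5\ell$. The variables $\|W\|/\sqrt\ell$, $\sum_i2^{i-m}\xi_i$ and $m^{-1/2}\sum_i\xi_i$ thus have bounded second moments, and so are $o(\sqrt m)$ almost surely. This gives the inner products in (e), with $B_0$ in place of $B$.

Finally, $B=B_0-(\ip{B_0}{A}/\|A\|_n^2)A$ is orthogonal to $A$ and equals $B_0+o(1)A$. So the same limits hold for $B$. The limit matrix is positive definite, and hence $\|\eta\|_n=O(\sqrt m)$.
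\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t2}]
Choose $\varepsilon_0>0$ such that the set $\mathcal X$ on which the expression in \eqref{cond} is at least $\varepsilon_0$ is unbounded, and apply Lemma \ref{lcon}. By (a),
\begin{equation}\label{bad}
\liminf_{j\to\infty}K^{|p-2|}\sqrt{m/\ell}>0 .
\end{equation}
Suppose that a rule as in the theorem is consistent on the restricted class.

\emph{Step 1: closed-loop and replayed systems.} Use the regressors and noise of Lemma \ref{lcon} with $\theta=e_1$, and also with $\theta=e_4$. Both closed-loop systems belong to the class. They have the same regressors, and hence the same penalties. In both, the LS estimate at time $n_j$ is $\theta+\eta$. Fix a path on which (d) and (e) hold and on which both estimates have set and parameter convergence. The regressors, the times $n=n_j$, the number $c_\infty$ and the penalties $\Pi=\Pi_{n_j}$ are now fixed.

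Take any $\theta\ne0$, and replay these regressors as a deterministic sequence with fresh $\mathcal N(0,1)$ noise. By (b), this system is in the class too, and it has the same penalties. Its LS error $\eta'$ at time $n_j$ satisfies $\mathbb E\|\eta'\|_n^2=4$, so $\|\eta'\|_n=o(\sqrt m)$ a.s.\ by (a). Choosing a suitable path of the fresh noise gives the following statement.
\begin{itemize}
\item[(R)] For every $\theta\ne0$ there are vectors $\eta'$ with $\|\eta'\|_n=o(\sqrt m)$ such that the solutions $\beta$ of \eqref{sg} with $\theta_{n+1}=\theta+\eta'$ tend to $\theta$ and lie in $E_\theta$ for large $j$.
\end{itemize}
Apply (R) to $\theta=2te_l$ with $t\ne0$. Then $\beta=t'e_l$ with $t'\to2t$. A penalty is nondecreasing along rays from the origin, so \eqref{sg0} gives
\[
\Pi(te_l)\le\Pi(\beta)\le(2t-t')t'\|e_l\|_n^2+|t'|\,\|\eta'\|_n\|e_l\|_n .
\]
Since $\|e_l\|_n^2\ge\ell\ge m$, we obtain
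\begin{equation}\label{small}
\Pi(te_l)=o(\|e_l\|_n^2)\qquad\text{for each fixed }t\in\R\text{ and each }l .
\end{equation}
Below we write $v=e_1-ce_2=\sqrt\ell B$.

\emph{Step 2: the case $p<2$.} We show that the strong parameter $e_1$ must be shrunk by a definite amount, and that this forces too large a penalty on the weak parameter $e_4$.

The closed-loop system with $\theta=e_1$ has LS estimate $z=e_1+\eta$ and penalized estimate $\beta=te_1$, where now $t\to1$. Apply (R) to $c_\infty e_2$. By (c), its LS estimate can be written as $z'=ce_2+\eta''$ with $\|\eta''\|_n=o(\sqrt m)$. Its penalized estimate $\beta'$ is a multiple of $e_2$. Thus
\[
z-z'=v+\eta-\eta'',\qquad\beta-\beta'=tv+\zeta A\quad\text{for some }\zeta\in\R .
\]
Adding \eqref{sg} for $\beta$ at $x=\beta'$ to \eqref{sg} for $\beta'$ at $x=\beta$ gives $\|\beta-\beta'\|_n^2\le\ip{z-z'}{\beta-\beta'}$. Since $\ip{v}{A}=0$, this reads
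\[
t(1-t)\|v\|_n^2\ge-t\ip{\eta-\eta''}{v}+\zeta^2\|A\|_n^2-\zeta\ip{\eta-\eta''}{A}.
\]
The first term on the right is $(\mu+o(1))\sqrt{m\ell}$ by (e). The sum of the other two is at least $-\frac14\|\eta-\eta''\|_n^2$, and $\|\eta-\eta''\|_n^2=O(m)=o(\sqrt{m\ell})$. As $\|v\|_n^2/\ell\to b_\infty<6$, we get, for large $j$,
\begin{equation}\label{shrink}
1-t\ge\frac\mu6\sqrt{m/\ell}.
\end{equation}

Now use \eqref{sg} for $\beta$ at $x=2Ke_4$:
\[
\Pi(2Ke_4)\ge(1-t)\ip{e_1}{2Ke_4-te_1}+\ip{\eta}{2Ke_4-te_1}.
\]
We have $e_1=K\sqrt\ell\,(cA+B/K)$ and $Ke_4=K\sqrt\ell D$. By (d), the first inner product is $\ell K^2\big(\frac43c_\infty(2-c_\infty)+o(1)\big)$, and $\frac43c_\infty(2-c_\infty)\ge1$. The second is $O(K\sqrt{m\ell})$. Hence, by \eqref{shrink},
\[
\Pi(2Ke_4)\ge(\mu/6+o(1))K^2\sqrt{m\ell}.
\]
But $\Pi$ has degree at most $p$, so \eqref{small} gives $\Pi(2Ke_4)\le K^p\Pi(2e_4)=o(K^p\ell)$. Therefore $K^{2-p}\sqrt{m/\ell}\to0$, contradicting \eqref{bad}.

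\emph{Step 3: the case $p>2$.} Here we show that the penalty is too small near the weak parameter $e_4$ to suppress the noise.

Call a sequence $x=x_j\in\R^4$ \emph{negligible} if $\Pi(tx)=o(\sqrt{m\ell})$ for every fixed $t\in\R$. By convexity, a linear combination of finitely many negligible sequences with bounded coefficients is negligible. For $l=2,3$, the degree condition, \eqref{small} and \eqref{bad} give
\[
\Pi(te_l/K)\le K^{-p}\Pi(te_l)=o(\ell K^{2-p})=o(\sqrt{m\ell}).
\]
So $\sqrt\ell A$ and $\sqrt\ell C$ are negligible.

We transfer this property to the weak directions. Let $\theta$, $\eta'$ and $\beta$ be as in (R). Suppose that $x$ is negligible, that $x-\beta$ is orthogonal to $E_\theta$, and that $\|x-\beta\|_n=O(\sqrt\ell)$. Since $\theta-\beta\in E_\theta$, \eqref{sg} gives
\begin{equation}\label{transfer}
\Pi(\beta)\le\Pi(x)-\ip{\eta'}{x-\beta}=o(\sqrt{m\ell}).
\end{equation}

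First take $\theta=2te_4$ with $t\ne0$, so that $\beta=t'e_4$ with $t'\to2t$. Let $x=h\sqrt\ell A$, where $h=t'\|D\|_n^2/\ip{A}{D}$ is bounded by (d). Then \eqref{transfer} applies and yields $\Pi(te_4)\le\Pi(\beta)=o(\sqrt{m\ell})$. So $e_4$ is negligible.

Next take $\theta=4t(e_1-c_\infty e_2)$ with $t\ne0$, for which $E_\theta$ is the span of $A$ and $B$. Write $\beta=t'v+\zeta\sqrt\ell A$, where $t'=\beta(1)\to4t$. By (c) and \eqref{sg0}, $\|\beta\|_n\le\|\theta+\eta'\|_n=O(\sqrt\ell)$, so $\zeta$ is bounded. Choose $x=\sqrt\ell(hA+h'C)$ such that $x-\beta$ is orthogonal to $A$ and $B$. By (d), the matrix of these two linear equations for $(h,h')$ tends to $\operatorname{diag}(4/3,1)$, so $h$ and $h'$ exist and are bounded. By \eqref{transfer} and convexity, for large $j$,
\[
\Pi(tv)\le\Pi(t'v/2)\le\tfrac12\Pi(\beta)+\tfrac12\Pi(-\zeta\sqrt\ell A)=o(\sqrt{m\ell}).
\]
So $v$ is negligible.

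Finally, consider the closed-loop system with $\theta=e_4$. Its estimate is $\beta=t'e_4$ with $t'\to1$. Let $u=v-he_4$ be orthogonal to $e_4$; then $h\to0$ by (d). The sequence $x=\beta-u$ is negligible. However, \eqref{sg} and (e) give
\[
\Pi(x)\ge\ip{(1-t')e_4+\eta}{-u}=-\ip{\eta}{u}=(\mu+o(1))\sqrt{m\ell}.
\]
This contradiction completes the proof.
\end{IEEEproof}

On $\mathcal S(f)$, condition \eqref{cond} implies $\Delta_n(p)\to0$. Theorems \ref{t1} and \ref{t2} therefore solve our problem.

\begin{corollary}\label{cor}
Let $p\ge1$ and let $f$ be a profile. A penalty rule of degree $p$ that is consistent on $\mathcal S(f)$ exists if and only if \eqref{cond} holds. For $f(X)=X^\alpha$ with $0<\alpha<1$, this means
\[
\alpha>\frac{|p-2|}{1+|p-2|}.
\]
In particular, the Lai--Wei condition suffices for some rule of degree $p$ if and only if $p=2$.
\end{corollary}

\subsection{Comparison with the adaptive LASSO and thresholded LS}\label{cmp}
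Up to a factor of two in the weight, the algorithm of \cite{zyb} is \eqref{est} with
\begin{equation}\label{al}
\Pi_n(\beta)=\gamma_n\sum_{l=1}^r\omega_l|\beta(l)|,\qquad
\omega_l=\frac1{|\theta_{n+1}(l)|+a_n},\qquad
a_n=\sqrt{\frac{\log\lambda_{\max}(V_n)}{\lambda_n}},
\end{equation}
where $\gamma_n\ge0$ is now a free tuning parameter. Its estimate $\beta$ satisfies
\begin{equation}\label{kkt}
|\ip{\theta_{n+1}-\beta}{e_l}|\le\gamma_n\omega_l,\qquad
\ip{\theta_{n+1}-\beta}{e_l}=\gamma_n\omega_l\operatorname{sgn}\beta(l)\ \text{ if }\beta(l)\ne0 .
\end{equation}
The weights use the outputs, so Theorem \ref{t2} does not apply. Nevertheless, the exact condition is again that of degree one. Part (i) below is the usual LASSO argument, carried out in the norm $\|\cdot\|_n$. Part (ii) shows that it cannot be improved.

\begin{theorem}[Adaptive LASSO]\label{t3}
(i) Let Assumption \ref{a1} hold, and suppose that $\lambda_n\to\infty$ and $R_n\log R_n=o(\lambda_n^2)$ a.s. Then \eqref{al} is consistent whenever $\sqrt{\lambda_n\log R_n}=O(\gamma_n)$ and $\gamma_n=o(\lambda_n)$ a.s.

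(ii) Let the profile $f$ violate \eqref{cond} with $p=1$. Then $\mathcal S(f)$ contains a system on which, almost surely, there are infinitely many $n$ at which no $\gamma_n\ge0$ gives an estimate with the sign pattern of $\theta$.
\end{theorem}
\begin{IEEEproof}
(i) Write $\beta=\beta_{n+1}$. By Lemma \ref{llw}, $\omega_l=O(1)$ if $\theta(l)\ne0$, and $1/\omega_l=O(a_n)$ if $\theta(l)=0$. Taking $x=\theta$ in \eqref{sg} gives
\[
\|\beta-\theta\|_n^2\le\Pi_n(\theta)-\Pi_n(\beta)+\ip{\theta_{n+1}-\theta}{\beta-\theta}
\le O\big(\gamma_n/\sqrt{\lambda_n}+\sqrt{\log R_n}\big)\|\beta-\theta\|_n .
\]
So $\|\beta-\theta\|_n$ and $\|\theta_{n+1}-\beta\|_n$ are $O(\gamma_n/\sqrt{\lambda_n})$, and $\|\beta-\theta\|=O(\gamma_n/\lambda_n)\to0$. If $\theta(l)=0$, then
\[
\frac{|\ip{\theta_{n+1}-\beta}{e_l}|}{\gamma_n\omega_l}=O\big(a_n\sqrt{R_n/\lambda_n}\big)\to0 .
\]
By \eqref{kkt}, $\beta(l)=0$ for large $n$.

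(ii) Choose $\varepsilon_0>0$ such that $\mathcal X=\{X:X\log X\ge\varepsilon_0f(X)^2\}$ is unbounded, and apply Lemma \ref{lcon}. For large $j$ we have $\lambda_{\max}(V_n)\ge\ell K^2>X_j/80$ and $\lambda_n\le\|e_4\|_n^2\le3\ell$. Hence $\liminf K^2a_n^2\ge\varepsilon_0/240$. Take $\theta=\vartheta(e_1-e_2)$ with $\vartheta>0$ and $36\vartheta^2<\varepsilon_0/240$. By Lemma \ref{llw}, $\omega_1$ and $\omega_2$ tend to $1/\vartheta$.

Write $C=hB+h'A+C^\perp$, with $C^\perp$ orthogonal to $E_\theta$. By (d) and (e), $h\to1/b_\infty>1/6$, $h'\to0$ and $\ip{\eta}{C^\perp}=(\mu/b_\infty+o(1))\sqrt m>0$. Suppose that $j$ is large and that, for some $\gamma_n\ge0$, the estimate $\beta$ has the sign pattern of $\theta$. Then \eqref{kkt} gives
\[
\frac{\gamma_n}{a_n}\ge\ip{\theta_{n+1}-\beta}{e_3}
=\gamma_n\big(Kh(\omega_1+c\omega_2)-h'\omega_2\big)+K\sqrt\ell\,\ip{\eta}{C^\perp}>\frac{\gamma_nK}{6\vartheta}.
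\]
Thus $\gamma_n>0$ and $Ka_n<6\vartheta$, contrary to the choice of $\vartheta$.
\end{IEEEproof}

Table \ref{tab} collects the conditions. The word ``exact'' is meant in the worst-case sense of Corollary \ref{cor}; a particular system may need less.

\begin{table}[!ht]
\centering
\caption{Excitation conditions for set and parameter convergence}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Quantity that must tend to zero & Status\\
\midrule
Adaptive LASSO, as analyzed in \cite{zyb} & $R_n^2\log R_n/\lambda_n^3$ & sufficient\\
Adaptive LASSO (Theorem \ref{t3}) & $R_n\log R_n/\lambda_n^2$ & exact\\
Best norm penalty (Corollary \ref{cor}) & $R_n\log R_n/\lambda_n^2$ & exact\\
Best penalty of degree $p\ne2$ (Corollary \ref{cor}) & $(R_n/\lambda_n)^{|p-2|}\log R_n/\lambda_n$ & exact\\
Algorithm \ref{alg} with $p=2$ (Theorem \ref{t1}) & $\log R_n/\lambda_n$ & covers every profile\\
Thresholded LS \cite{wz} & $\log R_n/\lambda_n$ & covers every profile\\
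\bottomrule
\end{tabular}
\end{table}

\section{Application to Hammerstein Systems}\label{s4}
The gap in Table \ref{tab} also appears in a simple open-loop experiment. Consider a Hammerstein system with a finite impulse response and a polynomial nonlinearity with $d\ge2$ basis functions,
\[
y_{k+1}=\sum_{i=1}^qb_iF(u_{k+1-i})+w_{k+1},\qquad F(u)=\sum_{s=1}^dc_su^s .
\]
It has the form \eqref{model}, with regressors $u_{k+1-i}^s$ and parameters $b_ic_s$, not all zero. Let the input decay as $u_k=k^{-\kappa}\chi_k$, with $u_k=0$ for $k\le0$. The $\chi_k$ are i.i.d.\ uniform on $[0,1]$ and independent of the noise, which is i.i.d.\ $\mathcal N(0,1)$.

\begin{proposition}
Let $0<\kappa<1/(2d)$.

(i) Algorithm \ref{alg} is consistent if $\kappa<1/\big(2d+2(d-1)|p-2|\big)$.

(ii) The adaptive LASSO \eqref{al} can be tuned to be consistent for all parameter values if and only if $\kappa<1/(4d-2)$.
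\end{proposition}
\begin{IEEEproof}
By the ergodic theorem and summation by parts, the entry of $V_n$ with indices $(i,s)$ and $(i',s')$, divided by $n^{1-(s+s')\kappa}$, tends a.s.\ to
\[
\mathbb E[\chi_i^s\chi_{i'}^{s'}]\int_0^1t^{-(s+s')\kappa}\,dt>0 .
\]
These limits form the Gram matrix of the linearly independent functions $t^{-s\kappa}\chi_i^s$ on $[0,1]^{q+1}$, which is positive definite. Hence $R_n\asymp n^{1-2\kappa}$ and $\lambda_n\asymp n^{1-2d\kappa}$. Theorem \ref{t1} gives (i), and Theorem \ref{t3}(i) gives the sufficiency in (ii).

Now let $\kappa\ge1/(4d-2)$ and $y_{k+1}=u_k^d+w_{k+1}$. Number the regressors $u_k,\dots,u_k^d$ first, so that $\theta=e_d$. Write $e_1=h_ne_d+e^\perp$, with $e^\perp$ orthogonal to $e_d$. Then $h_n\asymp n^{(d-1)\kappa}$, so
\[
h_na_n\asymp n^{(2d-1)\kappa-1/2}\sqrt{\log n}\to\infty .
\]
Also $\omega_d\to1$ by Lemma \ref{llw}. If $\beta_{n+1}$ has the sign pattern of $\theta$, then \eqref{kkt} gives
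\[
\gamma_nh_n\omega_d+Z_n\le\gamma_n/a_n,\qquad Z_n=\ip{\theta_{n+1}-\theta}{e^\perp}.
\]
For large $n$ this forces $Z_n\le0$, whatever the value of $\gamma_n$. Given the inputs, $Z_n$ is a nondegenerate centered Gaussian variable. So $Z_n>0$ infinitely often with probability at least $1/2$, and the estimate is not consistent.
\end{IEEEproof}

\begin{remark}
For a cubic nonlinearity, the condition of \cite{zyb} covers $\kappa<1/14$. The true limit of that algorithm is $\kappa<1/10$. Algorithm \ref{alg} with $p=2$, like thresholded LS, covers the whole range $\kappa<1/6$.
\end{remark}

\section{Conclusion}\label{s5}
We have determined the excitation that convex penalties of each degree need for sparse identification. Relative to the Lai--Wei condition, degree $p$ costs exactly the factor $(R_n/\lambda_n)^{|p-2|}$. The assertion of \cite{wz} that penalties need stronger excitation is thus true for every norm chosen from the regressors, for every other degree $p\ne2$, and for the adaptive LASSO of \cite{zyb}. It is false for a suitable squared norm.

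The norm \eqref{norm} involves a maximization over supports, and we claim no computational advantage over thresholding. Two questions remain. The first is whether a norm with the same properties can be evaluated in time polynomial in $r$. The second is what replaces the logarithmic factor when $\lambda_n=R_n^{1-o(1)}$, a range that Theorem \ref{t2} does not cover.

\end{document}
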